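# On the Two Obstructions to Language Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Karbasi, Mehrotra, and Velegkas showed that language generation in the limit is not closed under unions. A generatable collection can become non-generatable when one adds languages that all contain the same infinite set. We call two such collections a *critical pair*, and we prove that, apart from direct diagonalization, this is the only way generation can fail. A Borel collection is generatable if and only if it has no *deletion tree*, which lets an adversary permanently exclude the generator's outputs, and contains no critical pair.

Consequently, within any Borel collection, if every two generators can be merged into one, then so can every countable family of generators. More generally, if every $k+1$ generators can be merged into $k$, then so can every countable family. We also show that the generatable half of the pair cannot always be taken countable, or even non-uniformly generatable. As an application, generation is closed under countable unions within every collection of VC dimension one, while it fails for a union of two collections at VC dimension two.

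## 1 Introduction

Suppose we have several generators, each of which works for some family of languages. When can we replace them by one? For classifiers, labeled data tell us which candidate to trust. A generator sees only positive examples and is never told that an output was wrong. We show that the resulting difficulty of merging generators, already in its smallest form, is one of only two obstructions to generation.

**Language Generation in the Limit.** In the model of Kleinberg and Mullainathan [KM24], an adversary chooses a language $K$ from a known collection $\mathcal L$ and lists its elements in any order. After each example, the generator proposes a string that has not been listed. It succeeds if all but finitely many proposals belong to $K$.

Every countable collection is generatable [KM24]. Li, Raman, and Tewari [LRT25] studied uncountable collections and found that a countable union of generatable collections need not be generatable. Hanneke, Karbasi, Mehrotra, and Velegkas [HKMV25] showed that a union of two can already fail.

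**Our Main Questions.** The paper [HKMV25] uses two lower-bound arguments. In the first, the adversary simply never lists what the generator proposes. In the second, it alternates between two individually generatable collections. Its authors hoped that the second argument would lead to a characterization of generatability.

- **Q1.** *Does every non-generatable collection exhibit one of these two phenomena?*

There is a precedent in identification. By Angluin's theorem [Ang80], a countable collection is non-identifiable exactly when one of its languages is a limit of proper sublanguages in the collection. These sublanguages can be chosen with distinct first omitted elements, which makes them identifiable on their own. So every failure of identification for a countable collection contains a failed union of two easy collections.

For generation, an analogous statement would have to exclude failures that arise only when infinitely many collections are combined.

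- **Q2.** *If generation is closed under unions of two subcollections of $\mathcal H$, is it closed under countable unions of subcollections of $\mathcal H$?*

Finally, [HKMV25] contrast generation with prediction, but their counterexamples have infinite VC dimension.

- **Q3.** *Does a bound on the VC dimension restore union-closedness?*

### 1.1 Our Contributions

We answer Q1 and Q2 for all Borel collections, and Q3 for arbitrary collections. Borel collections include all countable collections and all the examples in [HKMV25].

- **There Are Only Two Obstructions.** A Borel collection is generatable exactly when it has no deletion tree and contains no critical pair (Theorem 3.3). In particular, every Borel collection that becomes generatable only when membership queries are allowed contains a critical pair (Corollary 3.4).

- **From Two Generators to Countably Many.** The answer to Q2 is yes. It even suffices that one can always add a subcollection whose languages share an infinite set. The same holds for merging into any fixed number of generators (Theorem 3.5).

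- **The Form of the Obstruction Is Optimal.** In the minimal example of [HKMV25], the generatable half is countable. We construct a critical pair inside which every finite union of non-uniformly generatable collections is generatable (Theorem 3.6).

- **A Sharp Threshold in VC Dimension.** The answer to Q3 is yes at dimension one and no at dimension two (Theorem 3.7).

**Technical Novelty.** Merging generators one at a time handles every finite union, but the resulting generators need not have a useful limit. We instead start from a winning strategy for the adversary and extract a critical pair from it.

*Idea 1 (Scattered Collections).* If a collection can be exhausted by repeatedly removing relatively open pieces with infinite intersection, then adding one piece at a time does work, even transfinitely. The main step is to show that these *scattered* subcollections decide generatability.

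*Idea 2 (Confining the Generator).* We prove a stronger statement about generators whose outputs must stay in a prescribed part of the game tree. A transfinite pruning of this tree lets the adversary make one mistake permanent while keeping the generator confined.

*Idea 3 (Recording Progress in the Target).* The argument uses infinitely many auxiliary scattered collections, whose union need not be scattered. We arrange that the $j$-th one is used only after the first $j$ elements of a fixed infinite set have been listed. This makes the union scattered.

### 1.2 Related Work

**Unions.** The closest work is [HKMV25]. Bai, Panigrahi, and Zhang [BPZ26] also constructed a non-generatable union of two collections. Both papers show that critical pairs exist, whereas we show that they are unavoidable. The alternation in Lemma 4.6 generalizes the phases of [HKMV25]. Closure under countable unions is known to hold if the examples arrive in a fixed order [PWZ26].

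**Characterizations.** Li, Han, Jiang, and Gao [LHJG26] characterized generatability of arbitrary collections by the existence of a compatible assignment of finite witnesses. They also showed that countable subcollections and finite traces cannot determine generatability. Their theorem describes a certificate of success, and ours describes what a failing collection must contain. Our Lemma 4.2 is their normalization argument, adapted to several generators.

**Feedback.** Charikar and Pabbaraju [CP25] introduced generation with membership queries. For generators that output infinite sets, Hanneke et al. [H+26] characterized it by *countable inner covers*. Mansouri, Pour, Velegkas, and Zilles [MPVZ26] extended this to stable generation with queries.

**Descriptive Set Theory.** We use Borel determinacy [Mar75] and Cantor–Bendixson-style arguments. Passing to nested subtrees of a game goes back to Davis [Dav64]. Our reduction to scattered subcollections is in the spirit of Solecki's reduction to $G_\delta$ sets [Sol94]. That theorem concerns $\sigma$-ideals, and generatable collections do not even form an ideal.

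## 2 Preliminaries

**Notation.** The domain $\mathcal X$ is countably infinite, and we identify it with $\mathbb N=\{1,2,\dots\}$ when an order is needed. Write $[n]=\{1,\dots,n\}$. A *language* is an infinite subset of $\mathcal X$. For sequences, $\preceq$ is the prefix order, $\frown$ is concatenation, and $c(\sigma)$ is the set of entries of $\sigma$.

An *enumeration* of $K$ is an infinite sequence whose set of entries is $K$. We allow repetitions. This does not affect generatability, since a generator can delete them.

**Definition 2.1 (Generation [KM24, LRT25]).** A *generator* is a map $G$ from finite sequences to $\mathcal X$ with $G(\sigma)\notin c(\sigma)$. An output outside the target $K$ is a *mistake*. A collection $\mathcal L$ is *generatable* if some generator makes finitely many mistakes on every enumeration of every $K\in\mathcal L$.

It is *non-uniformly generatable* if there are a generator and numbers $t(K)$ such that, for every $K\in\mathcal L$, no mistake occurs once $t(K)$ distinct examples have appeared. It is *uniformly generatable* if $t(K)$ can be taken independent of $K$.

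Let $\chi(\mathcal L)$ be the least $k\ge1$ such that $\mathcal L$ is a union of $k$ generatable collections, or $\infty$ if there is none.

**Definition 2.2 (Cores and Inner Covers).** The *core* of a collection is the intersection of its languages, with the core of the empty collection being $\mathcal X$. Put $\mathcal L[A]=\{L\in\mathcal L:A\subseteq L\}$. A *countable inner cover* of $\mathcal L$ is a sequence of infinite sets $A_1,A_2,\dots$ with $\mathcal L=\bigcup_n\mathcal L[A_n]$.

A collection with an infinite core is uniformly generatable, by outputting unseen elements of the core.

We identify a language with its indicator sequence in $\{0,1\}^{\mathcal X}$, which has the product topology. A collection is *Borel* if it is a Borel subset of this space. The supersets of a fixed set form a closed set.

Besides Ramsey's theorem for pairs, we use the following results.

**Fact 2.3.**

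1. Every countable collection is generatable [KM24], and indeed non-uniformly generatable [LRT25, CP25].
2. Every finite union of uniformly generatable collections is generatable [LRT25].
3. In a two-player game of perfect information and length $\omega$, with countably many available moves and a Borel winning condition, one player has a winning strategy [Mar75].
4. Every nonempty Borel subset of $\{0,1\}^{\mathcal X}$ is a continuous image of $\mathbb N^{\mathbb N}$ [Kec95].

## 3 Our Results and Technical Overview

### 3.1 The Two Obstructions

The first obstruction abstracts the direct diagonalization of [HKMV25].

**Definition 3.1 (Deletion Tree).** A *deletion tree* for $\mathcal L$ is a tree of finite sequences $s$ of strings, rooted at the empty sequence and labeled by finite sets $S_s\subseteq\mathcal X$, with the following properties.

- The children of $s$ are all sequences $s^\frown y$ with $y\notin S_s$, and $S_s\subseteq S_{s^\frown y}$.
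- For every infinite branch $y_1,y_2,\dots$, the union of its labels is a language in $\mathcal L$ that contains no $y_n$.

The adversary lists the current label, reads the generator's output, and moves to the corresponding child.

The second obstruction abstracts Theorem 3.2 of [HKMV25].

**Definition 3.2 (Critical Pair).** A pair $(\mathcal M,\mathcal U)$ is *critical* if $\mathcal M$ is generatable, $\mathcal U$ has an infinite core, and $\mathcal M\cup\mathcal U$ is not generatable. A collection *contains* the pair if it includes $\mathcal M\cup\mathcal U$.

**Theorem 3.3.** *A Borel collection is generatable if and only if it has no deletion tree and contains no critical pair.*

A Borel collection has no deletion tree exactly when it has a countable inner cover (Proposition A.1). By [H+26], a collection has such a cover exactly when it is generatable with membership queries by a generator that outputs infinite sets. This gives the following reading of the theorem.

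**Corollary 3.4.** *Let $\mathcal L$ be a Borel collection that is generatable with membership queries in this sense. Then $\mathcal L$ is generatable without queries if and only if it contains no critical pair.*

### 3.2 From Finite Unions to Countable Unions

**Theorem 3.5.** *For a Borel collection $\mathcal H$ and an integer $k\ge1$, the following are equivalent.*

1. *If $\mathcal M,\mathcal U\subseteq\mathcal H$, $\chi(\mathcal M)\le k$, and $\mathcal U$ has an infinite core, then $\chi(\mathcal M\cup\mathcal U)\le k$.*
2. *Every union of $k+1$ generatable subcollections of $\mathcal H$ is a union of $k$ generatable collections.*
3. *Every countable union of generatable subcollections of $\mathcal H$ is a union of $k$ generatable collections.*

For $k=1$, the generatable subcollections of $\mathcal H$ are therefore either closed under countable unions or not closed under unions of two.

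### 3.3 On the Generatable Half of a Critical Pair

By Fact 2.3(2), the generatable half of a critical pair is never uniformly generatable. In [HKMV25] it is countable, and hence non-uniformly generatable. Theorem 3.3 becomes false if either of these last two properties is required.

**Theorem 3.6.** *There is a non-generatable Borel collection with a countable inner cover in which every finite union of non-uniformly generatable subcollections is generatable.*

### 3.4 On VC Dimension and Union-Closedness

Theorem 3.5 reduces closure under countable unions to a single merging step. At VC dimension one, this step can be carried out directly.

**Theorem 3.7.**

1. *If $\mathcal H$ is any collection of VC dimension at most one, then every countable union of generatable subcollections of $\mathcal H$ is generatable.*
2. *There is a critical pair whose union has VC dimension two.*

### 3.5 Technical Overview

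Suppose $\mathcal L$ has a countable inner cover $A_1,A_2,\dots$ and contains no critical pair. We want a generator for $\mathcal L$.

**Warm-Up: Closed Collections.** Suppose $\mathcal L$ is closed. Generators for relatively open pieces can be glued together, because the sample eventually agrees with the target on any fixed finite set. Remove all generatable open pieces. If anything remains, Baire's theorem gives a neighborhood in which the remainder is nonempty and lies in one $\mathcal L[A_n]$. That neighborhood is a generatable collection together with a collection having an infinite core. It is therefore generatable and should have been removed.

**Why This Does Not Suffice.** The collection $\bigcup_n\mathcal H[A_n]$ need not be closed even when $\mathcal H$ is. Consider all languages that contain one of infinitely many disjoint infinite blocks. No nonempty relatively open part of this collection has an infinite core, so the Baire step is unavailable.

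**Using the Adversary's Strategy.** If $\mathcal L$ is not generatable, determinacy gives one adversary strategy that defeats every sequence of outputs. We call a subtree of its plays an *arena*. An arena is *robust* if every scattered collection of its outcomes has a generator that never leaves the arena. The warm-up argument shows that the whole tree is robust.

The key lemma says that a robust arena has a robust subarena in which some element of any prescribed infinite set $A$ is never listed. If this failed, the adversary could alternate between two phases. It would first list more of $A$. It would then enter a subarena that the generator is forced to leave, and use such a departure to make a mistake permanent. The resulting target would contain $A$ and defeat the generator, contradicting robustness.

Applying the lemma to $A_1,A_2,\dots$ produces a language in $\mathcal L$ that contains no $A_n$, which is impossible.

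## 4 Proofs

### 4.1 Proofs of Theorems 3.3 and 3.5

Call a collection *scattered* if each of its nonempty subcollections has a nonempty relatively open subset with an infinite core. Scattered collections may be uncountable. Both theorems follow from this more detailed statement.

**Theorem 4.1.** *Let $\mathcal L$ be a Borel collection with a countable inner cover, and let $k\ge1$. The following are equivalent.*

- (a) *$\chi(\mathcal L)\le k$.*
- (b) *If $\mathcal M,\mathcal U\subseteq\mathcal L$, $\chi(\mathcal M)\le k$, and $\mathcal U$ has an infinite core, then $\chi(\mathcal M\cup\mathcal U)\le k$.*
- (c) *Every scattered $\mathcal M\subseteq\mathcal L$ has $\chi(\mathcal M)\le k$.*

Clearly (a) implies (b). After a preliminary step, we prove that (b) implies (c) and that (c) implies (a). Throughout, $i(1),i(2),\dots$ cycles through $[k]$.

#### Step 1: A normal form

A *team* is a tuple $G=(G_1,\dots,G_k)$ of generators. It *succeeds on* a collection if, on every enumeration of every language in it, some member makes finitely many mistakes. That member may depend on the enumeration.

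If $\chi(\mathcal M)\le k$, then some team succeeds on $\mathcal M$. The next lemma gives the converse. For $k=1$ it is [LHJG26, Theorem 3.1], whose proof we follow.

**Lemma 4.2.** *Suppose a team succeeds on $\mathcal M$. Then there are maps $g_1,\dots,g_k$ from finite sets to $\mathcal X$, with $g_i(S)\notin S$, such that every $K\in\mathcal M$ has an index $i$ and a finite* witness *$T\subseteq K$ satisfying*

$$g_i(S)\in K\qquad\text{for every finite }S\text{ with }T\subseteq S\subseteq K.\tag{1}$$

*In particular, $\chi(\mathcal M)\le k$, and $\mathcal M$ has a countable inner cover.*

*Proof.* Fix a list of all finite sequences. For a nonempty set $Y$, let $\sigma_0^Y$ be empty. Let $\sigma_j^Y$ be the first proper extension $\sigma$ of $\sigma_{j-1}^Y$ in the list such that

$$Y\cap[j]\subseteq c(\sigma)\subseteq Y\quad\text{and}\quad G_{i(j)}(\sigma)\notin Y.\tag{2}$$

Stop if there is none.

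For a finite nonempty set $S$ the process never stops, since appending a listing of $S$ satisfies (2). Let $g_i(S)$ be the output of $G_i$ on $\sigma^S_{|S|}$ followed by the increasing listing of $S$. Then $g_i(S)\notin S$. Define $g_i(\emptyset)$ arbitrarily.

For $K\in\mathcal M$ the process stops. Otherwise it would build an enumeration of $K$ on which every member errs infinitely often. Let $\sigma_m^K$ be its last term, and put $i=i(m+1)$. Choose a finite $T\subseteq K$ with $|T|>m$ that contains:

- $K\cap[m+1]$ and $c(\sigma_m^K)$;
- every value $G_{i'}(\sigma)\in K$, where $i'\in[k]$ and $\sigma$ precedes one of $\sigma_1^K,\dots,\sigma_m^K$ in the list.

Let $S$ be finite with $T\subseteq S\subseteq K$. We show by induction that $\sigma_j^S=\sigma_j^K$ for $j\le m$. The sequence $\sigma_j^K$ satisfies (2) for $S$. An earlier extension satisfying (2) for $S$ would have its output outside $T$, hence outside $K$. It would then satisfy (2) for $K$, contradicting the choice of $\sigma_j^K$.

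The input defining $g_i(S)$ therefore properly extends $\sigma_m^K$, and its set of entries lies between $K\cap[m+1]$ and $K$. Since the process for $K$ stopped, the output belongs to $K$. This proves (1).

Every enumeration of $K$ eventually includes $T$, so the generators $\sigma\mapsto g_i(c(\sigma))$ show that $\chi(\mathcal M)\le k$. Finally, for each of the countably many pairs $(i,T)$, start with $T$ and repeatedly add the value of $g_i$ on the current set. This produces an infinite set, which lies in $K$ whenever $T\subseteq K$ and (1) holds. ∎

#### Step 2: Scattered collections

**Lemma 4.3.** *Condition (b) implies condition (c).*

*Proof.* Let $\mathcal M\subseteq\mathcal L$ be scattered. For a binary word $w$, let $\mathcal M_w$ consist of the languages in $\mathcal M$ whose indicator sequence begins with $w$. Call $w$ *easy* if $\chi(\mathcal M_w)\le k$, and fix $k$ generators showing this. Let $\mathcal E$ be the union of the collections $\mathcal M_w$ over easy $w$.

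We first show that $\chi(\mathcal E)\le k$. The $i$-th generator finds the shortest easy prefix of the indicator sequence of its sample. It then runs the $i$-th generator for that word on its entire input. If there is no easy prefix, it outputs any unseen string. On an enumeration of $K\in\mathcal E$, the selected word is eventually the shortest easy prefix $w$ of $K$. So the index that handles $K$ in $\mathcal M_w$ also handles it here.

Suppose $\mathcal M\ne\mathcal E$. By scatteredness, there is a word $w$ such that $\mathcal M_w\setminus\mathcal E$ is nonempty and has an infinite core. Applying (b) to $\mathcal M_w\cap\mathcal E$ and $\mathcal M_w\setminus\mathcal E$ shows that $w$ is easy. Then $\mathcal M_w\subseteq\mathcal E$, a contradiction. ∎

**Lemma 4.4.** *Let $A=\{a_1,a_2,\dots\}$ be infinite, and let every language in $\mathcal U$ contain $A$. For each $j$, let $\mathcal M_j$ be a scattered collection whose languages all contain $a_1,\dots,a_j$. Then $\mathcal U\cup\bigcup_j\mathcal M_j$ is scattered.*

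*Proof.* We first show that the union of two scattered collections $\mathcal B$ and $\mathcal C$ is scattered. Let $\mathcal Y\subseteq\mathcal B\cup\mathcal C$ be nonempty. If $\mathcal Y\subseteq\mathcal C$, we are done. Otherwise there are an open set $O$ and an infinite set $B$ such that $O\cap\mathcal Y\cap\mathcal B$ is nonempty and all its languages contain $B$.

If every language in $O\cap\mathcal Y$ contains $B$, we are done. If not, those that fail to contain $B$ form a nonempty relatively open subset of $\mathcal Y$. This subset lies in $\mathcal C$, so it has a nonempty relatively open subset with an infinite core.

Now let $\mathcal Y$ be a nonempty subcollection of $\mathcal U\cup\bigcup_j\mathcal M_j$. If all its languages contain $A$, its core is infinite. Otherwise $\{L\in\mathcal Y:a_m\notin L\}$ is nonempty for some $m$. This set is relatively open and lies in $\mathcal M_1\cup\dots\cup\mathcal M_{m-1}$, which is scattered by the first part. ∎

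#### Step 3: The game and its arenas

It remains to prove that (c) implies (a). Assume (c), and suppose that $\chi(\mathcal L)>k$.

Consider the following game. In round $t$, the adversary plays $x_t\in\mathcal X$, and the second player answers with

$$(y_t^1,\dots,y_t^k)\in(\mathcal X\setminus\{x_1,\dots,x_t\})^k.$$

The adversary wins if $K=\{x_1,x_2,\dots\}$ belongs to $\mathcal L$ and, for every $i\in[k]$, we have $y_t^i\notin K$ for infinitely many $t$.

The map from plays to $K$ is Borel, so the winning condition is Borel. A winning strategy for the second player would be a team that succeeds on $\mathcal L$, which Lemma 4.2 excludes. By Fact 2.3(3), the adversary has a winning strategy. Fix one.

A *position* is a finite legal sequence $p$ of moves by the second player against this strategy. It determines the first $|p|+1$ examples, and we write $S_p$ for their set. For a team $G$, write $G(p)=(G_1(p),\dots,G_k(p))$ for its outputs on these examples. An infinite legal sequence $z$ determines an enumeration of a language $K_z\in\mathcal L$.

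An *arena* is a set $R$ of positions that has a least element $r$ under $\preceq$, called its *root*, and that contains every $q$ with $r\preceq q\preceq q'$ for some $q'\in R$. Arenas may have leaves. We use the following terms.

- A *restriction* of $R$ is an arena $R|q=\{q'\in R:q\preceq q'\}$, where $q\in R$.
- A *branch* of $R$ is an infinite sequence whose sufficiently long prefixes all lie in $R$. Put $\operatorname{Out}(R)=\{K_z:z\text{ is a branch of }R\}$.
- $R$ *omits* $x$ if $x\notin S_q$ for all $q\in R$. In that case no language in $\operatorname{Out}(R)$ contains $x$.
- A team $G$ *stays in* $R$ if $q^\frown G(q)\in R$ for every $q\in R$. This is required even at positions whose earlier moves were not made by $G$. Such a team stays in every restriction of $R$.
- For an infinite set $A$, the arena $R$ is *$A$-rich* if no restriction of $R$ omits an element of $A$.

In an $A$-rich arena, every position extends to one whose sample contains any prescribed finite subset of $A$. Restrictions of $A$-rich arenas are $A$-rich. An $A$-rich arena has no leaves, because samples are finite.

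We will also use the following observation. If $R_1\supseteq R_2\supseteq\cdots$ are arenas with strictly increasing roots, then the union of the roots is a branch of every $R_n$.

The next lemma supplies one phase of the diagonalization. It is important that $Q$ and $\mathscr N$ are chosen before the team.

**Lemma 4.5.** *Let $R$ be an $A$-rich arena and let $i\in[k]$. There are an arena $Q\subseteq R$ that omits an element of $A$, and a countable family $\mathscr N$ of $A$-rich arenas contained in $R$, with the following property.*

*If a team $G$ stays in $R$ but not in $Q$, then there are $R'\in\mathscr N$ and $q\in R$ such that $G$ stays in $R'$, the root of $R'$ properly extends $q$, and $R'$ omits $G_i(q)$.*

*Proof.* For a nonempty position $q$, let $y(q)$ be the $i$-th coordinate of its last move. Call a non-root position $q$ of an arena $D$ *exposed in $D$* if $D|q'$ omits $y(q)$ for some $q'\in D$ with $q'\succeq q$. Let $\partial D$ be obtained by deleting all exposed positions and their extensions. It is an arena with the same root.

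Define

$$D_0=R,\qquad D_{\alpha+1}=\partial D_\alpha,\qquad D_\lambda=\bigcap_{\alpha<\lambda}D_\alpha\quad\text{for limit }\lambda.$$

There are countably many positions, so the sequence stabilizes at a countable ordinal. Its final arena $D$ has no exposed position.

We claim that $D$ has a leaf. Suppose not. Starting at the root, build positions $q_0\prec q_1\prec\cdots$ in $D$ as follows. No non-root prefix $q\in D$ of $q_n$ is exposed. So we can extend $q_n$ within $D$, once for each such $q$, until the sample contains all the strings $y(q)$. Extend by one more move to obtain $q_{n+1}$.

On the resulting branch $z$, the $i$-th coordinate of every move after the root belongs to $K_z$. The adversary loses this play, which is impossible. This proves the claim.

Thus $D$ is not $A$-rich. Let $\beta$ be the least ordinal for which $D_\beta$ is not $A$-rich; it is countable. Let $Q$ be a restriction of $D_\beta$ that omits an element of $A$. Let $\mathscr N$ consist of all restrictions of the arenas $D_\alpha$ with $\alpha<\beta$. This is a countable family of $A$-rich arenas.

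Suppose $G$ stays in $R$ but not in $Q$. Then it does not stay in $D_\beta$. Let $\gamma\le\beta$ be least such that $G$ does not stay in $D_\gamma$. We have $\gamma\ne0$. Also, $\gamma$ is not a limit, since staying is preserved under intersections. Write $\gamma=\alpha+1$.

Then $G$ stays in $D_\alpha$, and there is $q\in D_{\alpha+1}$ with

$$q^+:=q^\frown G(q)\in D_\alpha\setminus D_{\alpha+1}.$$

Since $q$ was not deleted, $q^+$ is itself exposed in $D_\alpha$. Hence some restriction $R'=D_\alpha|q'$ with $q'\succeq q^+$ omits $y(q^+)=G_i(q)$. This restriction belongs to $\mathscr N$, and $G$ stays in it. ∎

#### Step 4: The alternating diagonalization

Call an arena $R$ *robust* if, for every scattered $\mathcal M\subseteq\operatorname{Out}(R)$, some team succeeds on $\mathcal M$ and stays in $R$. Restrictions of robust arenas are robust. Taking $\mathcal M=\emptyset$ shows that robust arenas have no leaves.

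**Lemma 4.6.** *Let $R$ be robust and let $A=\{a_1,a_2,\dots\}$ be infinite. Then $R$ contains a robust arena that omits an element of $A$.*

*Proof.* Suppose not. Since every restriction of $R$ is robust, $R$ is $A$-rich. For each $A$-rich arena $P$ and each $i\in[k]$, fix $Q(P,i)$ and $\mathscr N(P,i)$ as in Lemma 4.5.

*Choosing a scattered collection.* Let $\mathscr F$ be the smallest family that contains $R$, is closed under restrictions, and includes $\mathscr N(P,i)$ whenever $P\in\mathscr F$ and $i\in[k]$. It is a countable family of $A$-rich subarenas of $R$. List $\mathscr F\times[k]$ as $(R_j,i_j)_{j\ge1}$, with every pair occurring infinitely often.

For each $j$, choose $p_j\in R_j$ with $a_1,\dots,a_j\in S_{p_j}$, and put

$$Q_j=Q(R_j|p_j,\ i_j).$$

This subarena of $R$ omits an element of $A$, so by assumption it is not robust. Choose a scattered $\mathcal M_j\subseteq\operatorname{Out}(Q_j)$ such that no team both succeeds on $\mathcal M_j$ and stays in $Q_j$.

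Every language in $\mathcal M_j$ contains $a_1,\dots,a_j$. By Lemma 4.4,

$$\mathcal M=\operatorname{Out}(R)[A]\ \cup\ \bigcup_j\mathcal M_j$$

is a scattered subcollection of $\operatorname{Out}(R)$. By robustness, some team $G$ succeeds on $\mathcal M$ and stays in $R$. This team stays in none of the arenas $Q_j$.

*Defeating the team.* We build $R=P_0\supseteq P_1\supseteq\cdots$ in $\mathscr F$ such that $G$ stays in each $P_n$. In phase $n$, choose $j\ge n$ with $(R_j,i_j)=(P_{n-1},i(n))$. The team stays in $R_j|p_j$ but not in $Q_j$. So Lemma 4.5 gives an arena $P_n\in\mathscr N(R_j|p_j,i_j)\subseteq\mathscr F$ and a position $q_n\succeq p_j$ such that:

- $G$ stays in $P_n$;
- the root of $P_n$ properly extends $q_n$, so its sample contains $a_1,\dots,a_n$;
- $P_n$ omits $G_{i(n)}(q_n)$.

The roots strictly increase, and their union $z$ is a branch of every $P_n$. The language $K_z$ belongs to $\operatorname{Out}(R)$ and contains $A$, so $K_z\in\mathcal M$.

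The positions $q_n$ are distinct prefixes of $z$, and $G_{i(n)}(q_n)\notin K_z$ for every $n$. Thus every member of $G$ makes infinitely many mistakes on the enumeration determined by $z$. This contradicts the success of $G$ on $\mathcal M$. ∎

*Proof of Theorem 4.1.* We finish the proof that (c) implies (a). Every team stays in the arena $R_0$ of all positions, and $\operatorname{Out}(R_0)\subseteq\mathcal L$. So $R_0$ is robust by (c).

Let $A_1,A_2,\dots$ be a countable inner cover of $\mathcal L$. Lemma 4.6 gives robust arenas $R_0\supseteq R_1\supseteq\cdots$ such that $R_n$ omits an element of $A_n$. By restricting to a child of the root at each step, we can make the roots strictly increase.

Their union $z$ is a branch of every $R_n$, so $K_z$ contains no $A_n$. But $K_z\in\mathcal L$, because the adversary's strategy is winning. This contradiction proves (a). ∎

*Proof of Theorem 3.3.* A generatable collection contains no critical pair. It has a countable inner cover by Lemma 4.2, and hence no deletion tree by Proposition A.1.

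Conversely, a Borel collection with no deletion tree has a countable inner cover by Proposition A.1. If it contains no critical pair, it satisfies Theorem 4.1(b) with $k=1$ and is therefore generatable. ∎

*Proof of Theorem 3.5.* The implications (3) ⇒ (2) ⇒ (1) are immediate. Assume (1). By Lemma 4.2, a countable union of generatable subcollections of $\mathcal H$ has a countable inner cover $A_1,A_2,\dots$. It therefore lies in the Borel collection $\mathcal L=\bigcup_n\mathcal H[A_n]$. Theorem 4.1 gives $\chi(\mathcal L)\le k$. ∎

### 4.2 Proof of Theorem 3.6

Let $D=\{d_1,d_2,\dots\}$ be the set of square binary matrices. The domain is the disjoint union of $D$ and countably infinite *blocks* $B_1,B_2,\dots$.

For $n\ge1$ and $u\in\{0,1\}^{\mathbb N}$, let $D_{n,u}$ consist of the matrices of size at least $n$ whose $n$-th row is a prefix of $u$. These sets are infinite, and

$$|D_{n,u}\cap D_{n,v}|<\infty\quad(u\ne v),\qquad |D_{n,u}\cap D_{m,v}|=\infty\quad(n\ne m).\tag{3}$$

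Define

$$\mathcal M_n=\{D_{n,u}\cup B_n\cup F:\ u\in\{0,1\}^{\mathbb N},\ F\subseteq D\cup B_1\cup\dots\cup B_{n-1}\text{ finite}\},$$

and put $\mathcal M=\bigcup_n\mathcal M_n$. Let $\mathcal U$ consist of the languages that contain $D$, have finite intersection with every block, and meet infinitely many blocks.

The collection $\mathcal L=\mathcal M\cup\mathcal U$ is Borel, since $\mathcal M$ is a countable union of compact sets and $\mathcal U$ is defined by countable quantification. The sets $D,B_1,B_2,\dots$ form an inner cover. To generate from $\mathcal M$, output an unseen element of the highest-indexed block met so far.

**The collection $\mathcal L$ is not generatable.** Suppose it is, and take $g$ from Lemma 4.2 with $k=1$. We construct increasing finite sets $S_n\subseteq D\cup B_1\cup\dots\cup B_n$, starting from $S_0=\emptyset$.

Given $S_{n-1}$, put $F=S_{n-1}\cup\{d_n\}$ and $L_u=D_{n,u}\cup B_n\cup F$. Each $L_u$ has a witness, which we enlarge to contain $F$ and an element of $B_n$. There are only countably many finite sets, so two distinct sequences $u,v$ have the same witness $T$. Put

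$$S_n=T\cup(L_u\cap L_v\cap D).$$

This set is finite by (3). By (1),

$$g(S_n)\in(L_u\cap L_v)\setminus S_n\subseteq B_n\setminus S_n.$$

Let $K=\bigcup_nS_n$. It contains $D$. Later stages add nothing from $B_n$, so $K\cap B_n=S_n\cap B_n$ is finite and nonempty. Thus $K\in\mathcal U$, and $g(S_n)\notin K$ for every $n$. So $K$ has no witness, a contradiction.

**A non-uniformly generatable subcollection is uncountable in at most one $\mathcal M_n$.** Let $\mathcal N\subseteq\mathcal L$ be non-uniformly generatable, with thresholds $t(L)$. Suppose that $\mathcal N\cap\mathcal M_n$ is uncountable and that $L'\in\mathcal N\cap\mathcal M_m$ for some $m\ne n$.

Choose $t\ge t(L')$ such that uncountably many $L\in\mathcal N\cap\mathcal M_n$ have $t(L)\le t$. By (3), each of these shares some $t$-element set with $L'$. Each parameter $u$ accounts for only countably many languages. Hence two such languages $L_1,L_2$, with different parameters, share the same $t$-element set with $L'$.

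The set $S=L_1\cap L_2\cap L'$ has at least $t$ elements. It is finite, because $L_1\cap L_2$ has only finitely many elements outside $B_n$, and $L'\cap B_n$ is finite. On a listing of $S$, the generator must output an unseen element of all three languages. No such element exists.

**Finite unions of these subcollections are generatable.** By the preceding paragraph, any finite union of non-uniformly generatable subcollections lies in

$$\mathcal M_1\cup\dots\cup\mathcal M_N\cup\mathcal C\cup\mathcal U$$

for some $N$ and some countable $\mathcal C\subseteq\bigcup_{n>N}\mathcal M_n$.

While the sample meets no block beyond $B_N$, use the generator for $\mathcal M$. Once it meets such a block, the target belongs to $\mathcal C\cup\mathcal U$. From then on, ignore examples outside $D$ and use a generator, over the domain $D$, for the countable collection $\{D\}\cup\{L\cap D:L\in\mathcal C\}$. Every target in $\mathcal C\cup\mathcal U$ eventually triggers this switch, so the combined generator succeeds. ∎

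### 4.3 Proof of Theorem 3.7

**Dimension one.** Replace $\mathcal H$ by the collection of infinite sets in its topological closure. This collection is Borel and realizes the same patterns on finite sets. By Theorem 3.5, it suffices to show that $\mathcal M\cup\mathcal U$ is generatable whenever $\mathcal M\subseteq\mathcal H$ has a generator $G$ and $\mathcal U\subseteq\mathcal H$ is nonempty with an infinite core.

Every pair $a<a'$ has a membership pattern that no language in $\mathcal H$ realizes. By Ramsey's theorem, the core has an infinite subset $A$ such that one pattern is missing on all pairs from $A$. Enlarge $\mathcal U$ to $\mathcal H[A]$.

The missing pattern is not $(1,1)$, because $\mathcal U$ is nonempty. If it is $(0,0)$, then every language omits at most one element of $A$. We can then generate from all of $\mathcal H$ by outputting larger and larger unseen elements of $A$.

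If the pattern is $(1,0)$, every language outside $\mathcal U$ omits $\min A$. If it is $(0,1)$, every such language omits all sufficiently large elements of $A$. In both remaining cases,

$$\text{any two languages in }\mathcal H\setminus\mathcal U\text{ omit a common element of }A.\tag{4}$$

Let $I$ be the core of $\mathcal H\setminus\mathcal U$. If $I$ is infinite, then $\mathcal H$ is generatable by Fact 2.3(2). So assume that $I$ is finite.

The merged generator computes the output $y$ of $G$. It copies $y$ if $y$ belongs to every language of $\mathcal U$ that contains the sample. Otherwise it outputs an unseen element of $A$. It never errs on a target in $\mathcal U$.

Let $K\in\mathcal M\setminus\mathcal U$. We show that the merged generator eventually always copies $G$. If some element of $K$ lies in no language of $\mathcal U$, the test is vacuous once that element appears.

Otherwise, consider a round late enough that $y\in K$ and all of $I$ has appeared. Then $y\notin I$, so some $L\in\mathcal H\setminus\mathcal U$ omits $y$. By (4), both $K$ and $L$ omit some $a\in A$. On the pair $(y,a)$, the language $K$ realizes $(1,0)$, the language $L$ realizes $(0,0)$, and a language of $\mathcal U$ containing $y$ realizes $(1,1)$. So $(0,1)$ is not realized. Every language of $\mathcal U$ therefore contains $y$, and $y$ is copied.

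**Dimension two.** Let the domain consist of the finite binary words and new symbols $a_1,a_2,\dots$. For $u\in\{0,1\}^{\mathbb N}$, put

$$L_u=\{\text{finite prefixes of }u\}\cup\{a_n:u\text{ has at least }n\text{ ones}\}.$$

No two words are shattered, and neither are any two symbols $a_n$. Hence the VC dimension is at most two. The languages $L_u$ for which $u$ has finitely many ones form a countable collection. The remaining languages all contain $\{a_1,a_2,\dots\}$.

Suppose the union is generatable, and take $g$ from Lemma 4.2. Given a word $w$ with $n$ ones, choose $m$ so large that

$$S=\{\text{prefixes of }w0^m\}\cup\{a_1,\dots,a_n\}$$

contains a witness for $L_{w000\cdots}$. Then $g(S)=w0^{m'}$ for some $m'>m$. Repeat with $w0^m1$ in place of $w$.

Starting from the empty word, this builds an infinite sequence $u$. The sets $S$ increase to $L_u$, and every corresponding output $g(S)$ lies outside $L_u$. Thus $L_u$ has no witness, a contradiction. The pair is critical, and by the first part its union has VC dimension exactly two. ∎

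## 5 Concluding Remarks

The failure of union-closedness found in [HKMV25] occurs inside every non-generatable Borel collection that has no deletion tree. To prove that a Borel collection with a countable inner cover is generatable, it therefore suffices to show how to merge a given generator with one that outputs from a fixed infinite set.

Our results concern deterministic generators without computability restrictions, and the merging procedure is not effective. In Theorem 4.1, the Borel assumption is used only for the determinacy of one game. We do not know whether it can be removed. It is also open whether Theorem 3.5 has an analogue for randomized generators facing an adversary who cannot see their outputs.

## A Further Results

### A.1 Deletion Trees and Countable Inner Covers

The following is an instance of the standard kernel argument for covering a set by countably many closed sets; compare [Sol94, Spi04]. We include a proof for completeness.

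**Proposition A.1.** *A Borel collection $\mathcal L$ has a deletion tree if and only if it has no countable inner cover.*

*Proof.* Suppose $\mathcal L$ has a deletion tree, and let $A_1,A_2,\dots$ be infinite sets. At step $n$, choose $y_n\in A_n$ outside the current finite label. The resulting branch gives a language in $\mathcal L$ that contains no $A_n$.

Conversely, suppose $\mathcal L$ has no countable inner cover. By Fact 2.3(4), there is a continuous surjection $\pi:\mathbb N^{\mathbb N}\to\mathcal L$. For a finite sequence $v$, let $\langle v\rangle$ be the set of its infinite extensions. Remove every $\langle v\rangle$ whose image has a countable inner cover, and call the remaining closed set $P$. The image of the removed set has a countable inner cover, so $P\ne\emptyset$.

If $\langle v\rangle$ meets $P$, let $C_v$ be the core of $\pi(\langle v\rangle\cap P)$. This core is finite. Otherwise $C_v$, together with the cover of the removed part, would give a countable inner cover of $\pi(\langle v\rangle)$, and $\langle v\rangle$ would have been removed.

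For each $y\notin C_v$, choose $w\in\langle v\rangle\cap P$ with $y\notin\pi(w)$. By continuity, $w$ has a prefix $v'\succ v$ such that every language in $\pi(\langle v'\rangle)$ omits $y$.

Build a tree by associating the empty sequence with its root. A node associated with $v$ receives the label $C_v$, and its child $y$ is associated with the corresponding $v'$. The labels increase along edges. Along an infinite branch, the associated sequences converge to some $w\in P$. By continuity, the union of the labels is $\pi(w)\in\mathcal L$. This language omits every string chosen on the branch, so the tree is a deletion tree. ∎
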